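# Bounding the Entropy of Random MAP Perturbations using a Coupling

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Maji, Hazan and Jaakkola that the entropy of a perturb-max model is at most the expected Gumbel perturbation of its maximizer. Earlier proofs pass through the partition function, combining a variational inequality for the entropy with a separate bound on that function. We give a direct proof that needs neither. From the same perturbations we draw a second sample of the model, one label at a time, whose expected perturbation is exactly the entropy. This sample cannot score higher than the maximizer, and the two have the same expected potential, so the bound follows. The argument also shows that the bound is tight exactly when the labels are independent.

## 1 Introduction

Measuring the uncertainty of a structured prediction is difficult, because the entropy of $n$ dependent labels is a sum of exponentially many terms. Finding a maximum a-posteriori (MAP) assignment is often much easier. Maji, Hazan and Jaakkola [9] connected the two tasks. Add an independent Gumbel perturbation to each label of each variable, solve the MAP problem, and total the perturbations of the chosen labels. Their main theorem says that the mean of this total bounds the entropy of the solution from above. They used the bound to guide the annotation of images.

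The statement involves neither the Gibbs distribution nor its partition function, yet all the proofs we know rely on the partition function. We remove this detour by comparing the MAP solution with a second random assignment that has *the same distribution*. The only inequality in the resulting proof is that a maximizer scores at least as well as a competitor. The only other ingredient is the classical Gumbel-max computation for one variable, which we include.

We first review the earlier proofs and the ideas we borrow. We then describe the model and prove the theorem, and finish by using the same comparison to determine when the bound is tight.

## 2 Previous work

Perturb-max models were introduced by Papandreou and Yuille [11]. Write $p$ for such a model, $U$ for its expected selected perturbation, $W$ for its expected perturbed MAP value, and $Z$ for the partition function of its potential. The proof of $H(p)\le U$ in [9], and in the journal version [6], combines the conjugate duality between entropy and $\log Z$ with the bound $\log Z\le W$ of Hazan and Jaakkola [5]. The shortest earlier route we know is the identity of Balog et al. [1],

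$$U-H(p)=(W-\log Z)+\mathrm{KL}(p\,\|\,p_{\mathrm{Gibbs}}),$$

which still requires the bound of [5]. Written out in full, these proofs take three steps beyond the one-variable case:

1. A backward recursion over partial partition functions expresses $\log Z$ through $n$ alternating expectations and maximizations.
2. Exchanging the expectations with the maximizations gives $\log Z\le W$.
3. Duality, or the nonnegativity of relative entropy, leads from $\log Z$ back to $H(p)$.

Our proof replaces these steps by one sample and one pointwise comparison.

The tools themselves are known. The one-variable computation is classical [4, 10], and its entropy form appears in [6]. Applying it one coordinate at a time is the idea behind [5], the closest predecessor of our argument. Our second sample is produced by ordinary autoregressive Gumbel-max sampling, a discrete relative of the Knothe–Rosenblatt map [8, 12] that Kim et al. [7] study as a causal transport map. In discrete choice theory, the maximizer is known to couple the noise optimally with its own distribution [2, 3]. Our comparison is the elementary half of that observation.

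Our contribution is to run the sequential sampler on the perturb-max distribution itself, with the perturbations that define it, so that the potential cancels. We have not found this proof in the literature. None of the works above is needed to check it.

## 3 Perturb-max framework

Let $Y=Y_1\times\cdots\times Y_n$ be a product of finite label sets, and let $\theta:Y\to\mathbb R\cup\{-\infty\}$ be any potential function that is not identically $-\infty$. The perturbations $\gamma_i(a)$, for $1\le i\le n$ and $a\in Y_i$, are independent zero-mean Gumbel variables. Their distribution function is

$$F(t)=\exp\big(-e^{-(t+c)}\big),$$

where $c$ is the Euler–Mascheroni constant. Put $\gamma(y)=\sum_i\gamma_i(y_i)$ and define

$$y^*=\arg\max_{y\in Y}\{\theta(y)+\gamma(y)\},\qquad p(y)=P(y^*=y). \tag{1}$$

The maximizer is almost surely unique, since $\gamma(y)-\gamma(y')$ has a density whenever $y\ne y'$. The distribution $p$ is the *perturb-max model*, and its entropy is $H(p)=-\sum_y p(y)\log p(y)$.

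We recall what happens for a single variable. Given a distribution $q$ on $Y_i$, say that the label $a$ *wins* if it maximizes $\log q(a)+\gamma_i(a)$. Labels with $q(a)=0$ never win, and the others satisfy

$$P(a\text{ wins})=q(a),\qquad E[\gamma_i(a)\mid a\text{ wins}]=-\log q(a). \tag{2}$$

To see this, note that $F(s+\log r)=F(s)^{1/r}$ for $r>0$. Given $\gamma_i(a)=s$, the label $a$ therefore beats each $b\neq a$ independently with probability $F(s)^{q(b)/q(a)}$. Hence

$$P\big(a\text{ wins},\ \gamma_i(a)\le t\big)=\int_{-\infty}^t F(s)^{1/q(a)-1}\,dF(s)=q(a)\,F\big(t+\log q(a)\big).$$

The last factor is the distribution function of a Gumbel variable with mean $-\log q(a)$, which gives both parts of (2).

## 4 Coupling MAP perturbations

The following is Theorem 1 of [9].

**Theorem 1** *For every potential function $\theta$, the perturb-max model in Equation (1) satisfies*

$$H(p)\le E\Big[\sum_{i=1}^n\gamma_i(y_i^*)\Big].$$

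**Proof:** Write $p(\cdot\mid y_{<i})$ for the conditional distribution, under $p$, of the $i$-th label given the preceding ones. Using the same perturbations that define $y^*$, choose $z_1,\dots,z_n$ in turn by

$$z_i=\arg\max_{a\in Y_i}\{\log p(a\mid z_{<i})+\gamma_i(a)\}. \tag{3}$$

A label of conditional probability zero is never chosen, so each step is well defined.

The prefix $z_{<i}$ depends only on $\gamma_1,\dots,\gamma_{i-1}$, and is thus independent of $\gamma_i$. Applying (2) conditionally on this prefix, we find that $z_i$ has conditional distribution $p(\cdot\mid z_{<i})$ and that $E[\gamma_i(z_i)]=E[-\log p(z_i\mid z_{<i})]$. Since the conditional probabilities multiply to $p$, this gives

$$z\sim p,\qquad E[\gamma(z)]=E[-\log p(z)]=H(p). \tag{4}$$

By the definition of $y^*$,

$$\theta(z)+\gamma(z)\le\theta(y^*)+\gamma(y^*). \tag{5}$$

Take expectations. Both $z$ and $y^*$ have distribution $p$, and $\theta$ is finite on the support of $p$, so the terms in $\theta$ cancel. What remains is $H(p)\le E[\gamma(y^*)]$. □

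The sample $z$ is used only in the proof. Estimating the bound $U=E[\gamma(y^*)]$ does not require the conditional probabilities in (3).

The link with [5] can now be made precise. Equation (4) holds for any distribution in place of $p$. If we run (3) on the Gibbs distribution $e^{\theta(y)}/Z$, the left side of (5) has mean $\log Z$, and we recover $\log Z\le W$. Earlier proofs start from this bound and need a second inequality to return to $p$. Sampling from $p$ at the outset makes that step unnecessary.

It is shown in [9] that the bound is tight for independent labels. Because our proof has only one inequality, it also yields the converse. Let $p_i$ be the $i$-th marginal of $p$.

**Corollary 1** *Every perturb-max model satisfies $U\le\sum_i H(p_i)$. Moreover, $U=H(p)$ if and only if $p(y)=\prod_i p_i(y_i)$ for all $y$.*

**Proof:** Let $w_i$ maximize $\log p_i(a)+\gamma_i(a)$. By (2), $w_i$ has the same distribution as $y_i^*$, and $E[\gamma_i(w_i)]=H(p_i)$. Taking expectations in

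$$\log p_i(y_i^*)+\gamma_i(y_i^*)\le\log p_i(w_i)+\gamma_i(w_i)$$

gives $E[\gamma_i(y_i^*)]\le H(p_i)$, and summing over $i$ proves the first claim. If $p$ is a product distribution, then $\sum_iH(p_i)=H(p)$, so Theorem 1 forces $U=H(p)$.

Conversely, suppose that $U=H(p)$. Then (5) is an equality almost surely, and uniqueness of the maximizer gives $y^*=z$. In particular, $y_1^*=z_1=w_1$ almost surely. The construction (3) can be carried out with any coordinate placed first, so $y_i^*=w_i$ almost surely for every $i$. The $w_i$ are independent, because each depends only on its own $\gamma_i$. □

We also recover the properties that make $U$ an uncertainty measure in the sense of [9].

**Corollary 2** *Every perturb-max model satisfies $0\le U\le\log|Y|$. The lower value is attained when $p$ is a point mass, and the upper value when $p$ is uniform.*

**Proof:** Theorem 1 and Corollary 1 give

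$$0\le H(p)\le U\le\sum_iH(p_i)\le\sum_i\log|Y_i|=\log|Y|.$$

Point masses and the uniform distribution are product distributions, so $U=H(p)$ in both cases. □

## 5 Conclusion and future work

The entropy bound of Maji, Hazan and Jaakkola compares two ways of turning the same perturbations into a sample from the same distribution. Choosing the labels one at a time collects an expected perturbation equal to the entropy, and choosing them jointly collects at least as much. The proof applies to every potential function and uses no partition function, convex duality or relative entropy.

The proof also identifies the gap $U-H(p)$ as the expected loss in perturbed score from using $z$ in place of $y^*$. It would be useful to estimate this loss for weakly dependent labels, and so obtain a quantitative form of Corollary 1.
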